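# Counterfactual Guarantees for Hierarchical Discriminators without Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

SCIGAN (Bica, Jordon and van der Schaar, 2020) generates counterfactual dose-response curves by playing against the product of a treatment discriminator and a dosage discriminator. Its main theorem asserts that solving this game yields the correct counterfactual marginals. The proof needs the generated curves to be conditionally independent across treatments, which nothing in the model enforces. We analyse the same game for arbitrary generators. Let $n\ge2$ be the number of dosages sampled per treatment, and let $\sigma^2$ be the mean $\chi^2$-divergence of the observed dosages from the sampled ones. If $\sigma=0$, every solution has exactly the correct marginals. In general, under strong overlap, their error is $O(\sigma/n)$ given the factual treatment and $O(\sigma/\sqrt n)$ given the factual treatment and dosage. A generator built from threshold secret sharing shows that both orders in $n$ are sharp. It also shows that, for continuous outcomes, the generators singled out by the original theorem are global minimisers if and only if $\sigma=0$.

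## 1 Introduction

Choosing a dose for a patient calls for a whole response curve, yet an observational record contains just one point of one curve. SCIGAN [1] fills in the rest adversarially. A generator proposes a curve for each treatment, the curves are evaluated at $n$ random dosages each, and a discriminator searches for the point that was really observed. The search is split in two: one network guesses the treatment, another guesses the dosage, and their outputs are multiplied.

Theorem 1 of [1] states that the optimum is reached exactly when the completed outcomes carry no information about which point is factual, and deduces that the generated marginals are correct. Its proof [1, Appendix C] uses an additional hypothesis: the curves of different treatments must be conditionally independent. This restricts the generator being optimised, and the architecture does not guarantee it, since all treatment heads share one noise vector and the factual outcome.

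Without that hypothesis the usual GAN argument breaks down. Each dosage discriminator sees only one treatment's outcomes, so the product need not be the Bayes classifier. The generator can then *profit* from leaking information. We determine how large this profit can be and how much it can distort the counterfactuals.

We make four contributions: (1) we bound the counterfactual error of every exact or approximate solution, for every $n\ge2$, with no independence or density assumption on the generator; (2) we show that sampling dosages from the dosage propensity makes the marginals exactly correct, with the networks and losses unchanged; (3) we prove matching lower bounds; (4) we exhibit an exact equilibrium with incorrect marginals, so the unconditional statement in [1] does not hold.

## 2 Related work

The method of substituting an optimal discriminator into the loss is due to [2]. Discriminators that locate the observed coordinate appear in GANITE [3] and GAIN [4]. After [1], the closest work is that of Tamano and Imaizumi [5]. For finitely many treatments and a single discriminator, they show that exact invariance of the completed vector identifies the marginals but not the joint law. They then prove minimax rates for a different, Wasserstein, objective. Other guarantees for continuous treatments [6] and counterfactual generation [7] also concern different objectives. To our knowledge, the hierarchical game has not been analysed without conditional independence.

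Generators that defeat a GAN objective by hiding information appear in [8], and cryptographic ones in [9]. Those works limit the discriminator's capacity, whereas our discriminators are optimal for their inputs. We borrow two classical tools: Shamir's secret sharing [10] and the cotype-2 inequality for $L^1$ [11].

## 3 Problem formulation

An observation consists of features $X$ in a standard Borel space, an intervention $T=(W,D)\in\{1,\dots,k\}\times[0,1]$ with $k\ge2$, and a real outcome $Y_f=Y(T)$. Let $P_{x,t}$ be the law of the potential outcome $Y(t)$ given $X=x$, and let $F_{x,t}$ be its distribution function.

Write $p_w(x)=\mathbb P(W=w\mid X=x)$. Comparison dosages are drawn from atomless laws $\nu_w(\cdot\mid x)$, which are uniform in [1]. Given $X=x$ and $W=w$, the dosage $D$ has density $\rho_w(\cdot\mid x)$ with respect to $\nu_w(\cdot\mid x)$. We often suppress $x$.

**Assumption 1 (Unconfoundedness).** The potential outcomes are independent of $T$ given $X$. Thus $Y_f\sim P_{x,t}$ given $X=x,T=t$.

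**Assumption 2 (Overlap).** $p_w>0$ and $\rho_w>0$ for every $w$.

These two assumptions hold throughout. The next is used only where stated.

**Assumption 3 (Strong overlap).** For some $K$, we have $p_w\ge1/K$ and $1/K\le\rho_w\le K$ for every $w$.

The letters $c,C$ denote positive constants that depend only on $K$ and may change between occurrences. Note that $k\le K$. Dosage selection bias is measured by

$$\sigma^2=\mathbb E\int(\rho_W-1)^2\,d\nu_W .$$

For a signed measure, $\|\cdot\|$ is half the total mass of its variation, so $\|P-Q\|$ is total variation distance. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm.

## 4 The hierarchical game

### 4.1 Counterfactual Generator

A generator is any jointly measurable map $\mathbf G(x,t,y,z)(t')$, run with independent uniform noise $Z$. Its supervised loss is $\mathcal L_S=\mathbb E(Y_f-\mathbf G(X,T,Y_f,Z)(T))^2$.

Let $Q_{x,t,t'}$ be the law of the outcome generated at $t'$ given $X=x,T=t$. Let $\bar Q_{x,w,t'}$ be its law given only $X=x,W=w$. Draw a fresh target $T'=(W',D')$ with $W'$ uniform and $D'\sim\nu_{W'}(\cdot\mid X)$, and define

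$$\mathcal E_{\rm tr}^2=\mathbb E\|\bar Q_{X,W,T'}-P_{X,T'}\|^2,\qquad \mathcal E_{\rm dos}^2=\mathbb E\|Q_{X,T,T'}-P_{X,T'}\|^2 .$$

Up to null sets, the conclusion about marginals in [1] is that $\mathcal E_{\rm dos}=0$.

### 4.2 Counterfactual Discriminator

Fix $n\ge2$, common to all treatments as in the experiments of [1]. Let $J$ be an independent uniform position in $\{1,\dots,n\}$. The grid $S=(d_{wj})$ has $d_{WJ}=D$, and its other entries are independent draws from $\nu_w$. The array $\tilde Y$ holds $Y_f$ at $(W,J)$ and the generated outcomes elsewhere. We write $S_w,\tilde Y_w$ for the parts belonging to treatment $w$.

The two kinds of discriminator minimise their own cross-entropy losses, so their optimal outputs are

$$a_w=\mathbb P(W=w\mid X,S,\tilde Y),\qquad b_{wj}=\mathbb P(J=j\mid W=w,X,S_w,\tilde Y_w).$$

Without the outcomes, these probabilities would be

$$\pi_w=\frac{p_w\bar\rho_w}{\sum_vp_v\bar\rho_v},\qquad q_{wj}=\frac{\rho_w(d_{wj})}{n\bar\rho_w},\qquad\text{where }\bar\rho_w=\frac1n\sum_j\rho_w(d_{wj}).$$

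The hierarchical discriminator is $\mathbf D_H^{wj}=a_wb_{wj}$. As in [1], the generator minimises $\mathcal L(\mathbf D_H;\mathbf G)+\lambda\mathcal L_S$, where $\lambda\ge0$ and

$$\mathcal L(\mathbf D;\mathbf G)=\mathbb E\Big[\log\mathbf D^{WJ}+\sum_{(w,j)\ne(W,J)}\log(1-\mathbf D^{wj})\Big].\tag{1}$$

Let $V(\mathbf G)$ be the value of (1) when $\mathbf D_H$ is built from the optimal discriminators for $\mathbf G$.

Call $\mathbf G$ *balanced* if $\tilde Y$ is independent of $(W,J)$ given $(X,S)$. This is the optimality condition of [1]. All balanced generators have $a=\pi$ and $b=q$, and hence a common value $V_0$. There is one with $\mathcal L_S=0$: form the uniform rank $U=(1-Z)F_{X,T}(Y_f-)+ZF_{X,T}(Y_f)$ and output $F_{X,t'}^{-1}(U)$ at each $t'$. Define

$$\Delta(\mathbf G)=V(\mathbf G)+\lambda\mathcal L_S(\mathbf G)-V_0 .$$

The game in [1] can be read as a minimisation with the discriminators refitted to each generator, or as a simultaneous game. We cover both readings.

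**Definition 1.** A generator $\mathbf G$ is an *$\varepsilon$-solution* if either of the following holds.

1. It minimises $V+\lambda\mathcal L_S$ to within $\varepsilon$ over some class containing a balanced generator with $\mathcal L_S=0$.
2. For some $\mathbf D_H$ built from discriminators optimal for $\mathbf G$ and then held fixed, it minimises $\mathcal L(\mathbf D_H;\cdot)+\lambda\mathcal L_S$ to within $\varepsilon$ over all generators.

Case 2 with $\varepsilon=0$ is an *equilibrium*.

The proof in [1] uses conditional independence through the following property.

**(CI)** Given $(X,S,\tilde Y_w)$ and $W=w$, the other treatments' outcomes are independent of $J$.

### 4.3 Inference Network

SCIGAN ends by regressing the entries of $\tilde Y$ on the features and intervention. At $(x,t)$, the population least-squares fit is a convex combination of the means of $P_{x,t},\bar Q_{x,1,t},\dots,\bar Q_{x,k,t}$. Suppose that real and generated outcomes lie in $[0,1]$ and that Assumption 3 holds. Then the fit's mean integrated squared error (MISE) with respect to $\nu$ is at most $K\mathcal E_{\rm tr}^2$.

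### 4.4 Theoretical Analysis

The information extracted by the discriminators is $\mathcal I=\mathcal I_W+\mathcal I_D$, where

$$\mathcal I_W=\mathbb E\log\frac{a_W}{\pi_W},\qquad\mathcal I_D=\mathbb E\log\frac{b_{WJ}}{q_{WJ}} .$$

Both terms are conditional mutual informations, so both are nonnegative.

**Theorem 1.** *Let $n\ge2$.*

*(a) Under Assumption 3, every generator satisfies*

$$\mathcal E_{\rm tr}^2+\frac{\mathcal E_{\rm dos}^2}{n}\le C\,\mathcal I,\qquad \Delta\ge c\,\mathcal I+\lambda\mathcal L_S-\frac{C\sigma^2}{n^2}.$$

*Every $\varepsilon$-solution satisfies*

$$\mathcal E_{\rm tr}^2+\frac{\mathcal E_{\rm dos}^2}{n}\le C\Big(\varepsilon+\frac{\sigma^2}{n^2}\Big).\tag{2}$$

*(b) Without Assumption 3, suppose that $\sigma=0$ or that $\mathbf G$ satisfies (CI). Then $\Delta\ge c_*\mathcal I+\lambda\mathcal L_S$ for an absolute constant $c_*>0$, and $\Delta=0$ if and only if $\mathcal I=\lambda\mathcal L_S=0$. If $\mathbf G$ is a $0$-solution, then $\mathcal E_{\rm dos}=0$.*

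Under (CI), $\mathcal I=0$ is the same as balance, so this case of (b) recovers the result proved in [1]. The other statements need no hypothesis on the generator.

If $\nu$ is an estimate of the dosage propensity, then $\sigma^2$ is its $\chi^2$ error. By (2), that error enters the MISE divided by $n^2$. There is also an exact remedy that needs no propensity estimate. Deleting the terms $\log(1-\mathbf D^{wj})$ from the generator's loss turns $V-V_0$ into $\mathcal I$. By Lemma 1 below, all global minimisers then have $\mathcal E_{\rm dos}=0$.

For the original loss, the remainder in (2) is unavoidable. Put

$$s_w(x)=\int(\rho_w-1)_+\,d\nu_w,\qquad\sigma_n^2=\max_w\mathbb E\big[s_w(X)^2\min\{1,\sqrt n\,s_w(X)\}\big].$$

**Theorem 2.** *Suppose that Assumption 3 holds, every $P_{x,t}$ is atomless, and $\sigma>0$. For every $n\ge2$ there is a generator with $\mathcal L_S=0$ and*

$$\Delta\le-\frac{c\sigma_n^2}{n^2},\qquad\mathcal E_{\rm tr}^2\ge\frac{c\sigma_n^2}{n^2},\qquad\mathcal E_{\rm dos}^2\ge\frac{c\sigma_n^2}{n}.$$

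This generator beats every balanced one, so it is a $0$-solution in the class consisting of itself and the balanced generators. Since $\sigma_n$ is positive and nondecreasing in $n$, the powers of $n$ in (2) are sharp for *every* such data distribution. When $|\rho_w-1|\equiv\sigma$ and $n\ge4/\sigma^2$, we have $\sigma_n=\sigma/2$, so the dependence on $\sigma$ is sharp as well. Theorems 1(b) and 2 together give the following.

**Corollary 1.** *Under Assumption 3 and with atomless outcomes, the balanced generators with $\mathcal L_S=0$ minimise $V+\lambda\mathcal L_S$ over all generators if and only if $\sigma=0$.*

The simultaneous reading of the game does not restore exactness.

**Theorem 3.** *For $k=n=2$ and uniform $\nu$, there is a data distribution satisfying Assumptions 1–3 that admits an equilibrium with $\mathcal L_S=0$ and $\mathcal E_{\rm dos}>0$.*

All three theorems are proved in Appendix A.

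## 5 A secret-sharing generator

The generator of Theorem 2 spreads a secret over the outcomes so that $kn$ of them reveal it and fewer reveal nothing. The treatment discriminator can read the secret, but the dosage discriminators cannot. The secret slightly raises the treatment discriminator's confidence in the cases where the factual dosage is likely to be a rare one. The product then places more mass on wrong, common dosages, which lowers (1).

**Parameters.** Relabel so that treatment 1 attains the maximum in $\sigma_n$. Fix $x$ and write $\rho=\rho_1$ and $s=s_1(x)$. Let

$$h(d)=\mathbb 1\{\rho(d)>1\}-\nu_1(\rho>1),$$

and let $o(d)=\pm1$ according to the side of the median of $\nu_1$ on which $d$ lies. For constants $c_1,c_2\in(0,1]$ chosen in Appendix A.2, set

$$\eta^2=c_2\min\{1,\sqrt n\,s\},\qquad\delta=\frac{\eta}{100K},\qquad\tau=\frac{c_1\delta s}{n}.$$

With $m=3(1+1/n)^n<9$, define functions of the dosage by

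$$\alpha=\tau\Big(1+\frac{\sqrt n\,o}{\rho}\Big),\qquad g_0=m\Big(\tau-\frac{\delta h}{\rho}\Big),\qquad g_{\pm1}=\pm\frac{m\delta}{2\eta\rho}.$$

If $s=0$, take all of these functions to be zero. In every case $|\alpha|+|g_\iota|\le1/2$.

**Seed.** Split each dosage space into $L$ intervals ("cells") of equal $\nu_w$-mass. Label the $kL$ cells by distinct nonzero elements of a finite field $\mathbb F$ of characteristic 2. Fix $\chi:\mathbb F\to\{\pm1\}$ taking both values equally often. Under a base law $\mathbb Q$, the seed $\omega$ consists of the following independent, uniformly distributed objects:

- a polynomial $f$ over $\mathbb F$ of degree less than $kn$;
- a sign $\zeta$ and an index $\iota\in\{-1,0,1\}$;
- for each cell $l$, an element $N_l\in\mathbb F$ and numbers $U_l,U_l'\in(0,1)$.

**Curves.** Put $u_\iota(1,d)=(1+\iota\eta h(d)/n)/(1+1/n)\in[0,1]$, and $u_\iota(w,d)=1$ for $w\ne1$. For $t$ in cell $l$, the *share* at $t$ is $f(l)$ if $U_l'\le u_\iota(t)$, in which case we call it *retained*. Otherwise it is $N_l$.

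Number the field elements $0,\dots,|\mathbb F|-1$ and let $\upsilon(t)=(\text{share}+U_l)/|\mathbb F|$. Define

$$y_\omega(t)=\begin{cases}F_{x,t}^{-1}\big((\upsilon(t)+\mathbb 1\{\zeta=1\})/2\big)&\text{for treatment 2},\\ F_{x,t}^{-1}(\upsilon(t))&\text{otherwise.}\end{cases}$$

Under $\mathbb Q$, each $y_\omega(t)$ has law $P_{x,t}$.

**Generator.** For $t=(1,d)$, define $\mathbb Q_t$ by

$$\frac{d\mathbb Q_t}{d\mathbb Q}=1+\zeta\alpha(d)+\chi(f(0))\,g_\iota(d)\in[\tfrac12,\tfrac32].\tag{3}$$

For the other treatments let $\mathbb Q_t=\mathbb Q$. On input $(x,t,y)$, the generator draws $\omega$ from $\mathbb Q_t$ conditioned on $y_\omega(t)=y$ and returns $y_\omega$. Standard disintegration and randomisation of kernels [12] make this a measurable function of $(x,t,y,Z)$. The generator never sees the grid.

## 6 Conclusion

We have removed conditional independence from the analysis of SCIGAN's game. The cost is an error governed by dosage selection bias, which vanishes under propensity sampling and otherwise decays at a sharp rate in $n$.

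As in [1], the results concern the population game with optimal discriminators. We do not claim that gradient training finds the generator of Section 5. Sharpness is proved for minimisers over classes of generators. Whether unrestricted minimisers or exact equilibria attain the same errors for large $n$ remains open.

## Broader Impact

A lower adversarial loss need not mean better counterfactuals, which matters when that loss is used to select a dosing model. Our guarantees rest on unconfoundedness and overlap, and they do not replace clinical validation.

## Appendix A. Proofs of Theoretical Results

We use Pinsker's inequality $2\|P-Q\|^2\le\mathrm{KL}(P\|Q)$ and the scalar inequality behind it [13, proof of Lemma 2.5]:

$$b\log\frac br-b+r\ge\frac{3(b-r)^2}{2(b+2r)}\qquad(b\ge0,\ r>0).\tag{4}$$

Write $\mathbb E_\nu$ for expectation when *all* grid points are drawn independently from the laws $\nu_w$. Given $X$, the true law of $S$ has density $\sum_wp_w\bar\rho_w$ relative to this one. Under Assumption 3 this density lies in $[1/K,K]$, and

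$$K^{-3}\le\pi_w\le1-K^{-3},\qquad K^{-2}\le nq_{wj}\le K^2.$$

Also $\mathbb E_\nu(\rho_w(d_{wj})-1)^2\le K\sigma^2$, so the formulas for $\pi$ and $q$ give

$$\|\pi_W-p_W\|_2\le C\sigma,\qquad\mathbb E\sum_j(q_{Wj}-1/n)^2\le C\sigma^2/n.\tag{5}$$

### A.1 Proof of Theorem 1

We first show that $\mathcal I$ controls the marginals. The treatment discriminator compares only mixtures over the factual dosage. The randomness of the grid lets us separate their components.

**Lemma 1.** *If $\mathcal I=0$, then $\mathcal E_{\rm dos}=0$. Under Assumption 3, $\mathcal E_{\rm tr}^2+\mathcal E_{\rm dos}^2/n\le C\mathcal I$.*

*Proof.* Given $(X,S)$, let $\Pi_{wj}$ be the law of $\tilde Y$ when $(W,J)=(w,j)$. Put $\Pi_w=\sum_jq_{wj}\Pi_{wj}$ and $\Pi=\sum_w\pi_w\Pi_w$. A superscript $w$ denotes the marginal on treatment $w$, and $w1$ the marginal on entry $(w,1)$. Then

$$\mathcal I_W=\mathbb E\sum_w\pi_w\mathrm{KL}(\Pi_w\|\Pi),\qquad\mathcal I_D=\mathbb E\sum_{w,j}\pi_wq_{wj}\mathrm{KL}(\Pi_{wj}^w\|\Pi_w^w).$$

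Fix treatments $v,w$ and let $t=(w,d_{w1})$. Assumption 1 gives $\Pi_{w1}^{w1}=P_t$, so

$$\|\Pi_v^{w1}-P_t\|\le\|\Pi_v-\Pi\|+\|\Pi-\Pi_w\|+\|\Pi_w^w-\Pi_{w1}^w\|.\tag{6}$$

On the other hand,

$$\Pi_v^{w1}-P_t=\frac1{n\bar\rho_v}\sum_iM_i,\qquad M_i=\rho_v(d_{vi})\big(Q_{(v,d_{vi}),t}-P_t\big),$$

where $i=1$ is omitted if $v=w$. There are $N\in\{n-1,n\}$ summands. Under $\mathbb E_\nu$ and given $(X,t)$, they are independent copies of a random signed measure $M$ with mean $\bar Q_{v,t}-P_t$.

If $\mathcal I=0$, then (6) gives $\sum_iM_i=0$ almost surely. Independent, identically distributed real variables whose sum is almost surely zero are themselves almost surely zero. Evaluating on rational half-lines gives $M=0$, and so $\mathcal E_{\rm dos}=0$.

Under Assumption 3, (6), Pinsker's inequality and symmetry in $j$ give

$$\mathbb E_\nu\Big\|\frac1N\sum_iM_i\Big\|^2\le C\mathcal I.$$

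Jensen's inequality now yields $\mathcal E_{\rm tr}^2\le C\mathcal I$.

For fixed signed measures $\mu_i$ and independent uniform signs $\epsilon_i$, we have

$$\sum_i\|\mu_i\|^2\le3\,\mathbb E\Big\|\sum_i\epsilon_i\mu_i\Big\|^2.$$

Indeed, apply Khintchine's inequality $\mathbb E|\sum\epsilon_if_i|\ge(\sum f_i^2/3)^{1/2}$ to their densities, integrate, and use Minkowski's inequality. Take $\mu_i=M_i-M_i'$, with $M_i'$ independent copies. These differences are symmetric, so, given $(X,t)$,

$$N\,\mathbb E\|M-\mathbb EM\|^2\le N\,\mathbb E\|M-M'\|^2\le12\,\mathbb E\Big\|\sum_iM_i\Big\|^2.$$

Hence $\mathbb E_\nu\|M\|^2\le Cn\mathcal I$. Since $\rho_v\ge1/K$, we obtain $\mathcal E_{\rm dos}^2\le Cn\mathcal I$. ∎

Next we separate $\mathcal I$ from the rest of the loss. For $a\in(0,1]$ and a probability vector $b$, define, with $0\log0=0$,

$$H_j(a,b)=\sum_i\Big(\frac1a-\mathbb 1\{i=j\}\Big)\log(1-ab_i),\qquad\Psi(a,b)=\sum_i(1-ab_i)\log(1-ab_i),$$

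$$\bar H(a,b)=\sum_jb_jH_j(a,b)=\frac{\Psi(a,b)}a.$$

In the rest of this subsection, the random quantities $a,\pi,p,b,q,r$ carry the suppressed subscript $W$. Put $A=\|a-\pi\|_2$. Pinsker's inequality gives $A^2\le\mathcal I_W/2$.

**Lemma 2.** *Every generator satisfies*

$$V-V_0=\mathcal I+\mathbb E[H_J(a,b)-H_J(\pi,q)].\tag{7}$$

*If each $r_w$ is a probability vector determined by $(X,S_w)$, then*

$$\mathbb E[\bar H(a,r)-\bar H(\pi,r)]\ge A^2/(2n).\tag{8}$$

*Proof.* Each term of (1) is nonpositive and is bounded below by a sum of terms of the form $\mathbb 1_E\log\mathbb P(E\mid\cdot)$. It is therefore integrable.

Let $f_w=\sum_i\log(1-a_wb_{wi})$, which vanishes when $a_w=0$. Conditioning on $(X,S,\tilde Y)$ gives

$$\mathbb E[\mathbb 1\{W\ne w\}f_w]=\mathbb E\Big[\mathbb 1\{W=w\}\frac{1-a_w}{a_w}f_w\Big].$$

Substituting into (1), we find $V=\mathbb E[\log(ab_J)+H_J(a,b)]$. The same formula with $(\pi,q)$ gives $V_0$, which proves (7).

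The left side of (8) equals $\sum_w\mathbb E[\Psi(a_w,r_w)-\Psi(\pi_w,r_w)]$. We have $\mathbb E[a_w\mid X,S]=\pi_w$ and $\partial_a^2\Psi(a,r)=\sum_ir_i^2/(1-ar_i)\ge1/n$. Taylor's theorem gives (8). ∎

The following lemma replaces conditional independence. It limits what the generator can gain by correlating $a$ with the dosage discriminator's mistakes.

**Lemma 3.** *Let $r$ be a positive probability vector determined by $(X,W,S_W)$, and put $\mathcal B=\mathbb E\,\mathrm{KL}(b\|r)$. Then*

$$\mathbb E[H_J(a,b)-H_J(a,r)]\ge-(1-\gamma)\mathcal B-\kappa\|a-p\|_2\sqrt{\mathcal B}$$

*in each of the following cases.*

| Case | $\gamma$ | $\kappa$ |
|---|---|---|
| $\max_ir_i\le\bar r$ for a constant $\bar r\le1/4$ | $1/3$ | $4\bar r$ |
| $n=3$ and $r$ uniform | $1/6$ | $\sqrt{9/8}$ |
| $n=2$ and $r$ uniform | $1$ | $\sqrt8$ |

*Proof.* Let $\mathcal F$ be generated by $(X,W,S_W,\tilde Y_W)$. Then $b,r,p$ are $\mathcal F$-measurable and $J\sim b$ given $\mathcal F$.

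We treat the first two cases together, taking $\bar r=1/3$ in the second. Put

$$e_i=b_i-r_i,\qquad\theta_i(a)=\frac a{1-ar_i},\qquad\psi(z)=-\log(1-z)-z,$$

and let $\mathrm{kl}_i=b_i\log(b_i/r_i)-e_i$. Using $(1-ab_i)/(1-ar_i)=1-\theta_ie_i$, $\theta_i/a=1+r_i\theta_i$ and $\sum_ie_i=0$, we get

$$H_j(a,b)-H_j(a,r)=\Big[\theta_je_j-\frac{1-a}a\psi(\theta_je_j)\Big]-\sum_ir_i\theta_ie_i-\sum_{i\ne j}\frac{\psi(\theta_ie_i)}a.\tag{9}$$

*The last sum.* Let $z_i=e_i/(1-r_i)$. The function $\psi$ is convex and nonnegative, $\psi(0)=0$, and $\theta_i(1-r_i)\le a$. Hence $\psi(\theta_ie_i)/a\le\psi(z_i)$. At $j=J$, the conditional mean of the sum is therefore at most $\sum_i(1-b_i)\psi(z_i)$, where a term with $b_i=1$ is zero.

Now $\psi(z)\le z^2/(2(1-z))$ for $0\le z<1$, and $\psi(z)\le z^2/2$ for $z<0$. Since $1-b_i=(1-r_i)(1-z_i)$, (4) gives

$$(1-b_i)\psi(z_i)\le\begin{cases}\dfrac{e_i^2}{2(1-r_i)}\le\dfrac{1+2r_i}{3(1-r_i)}\,\mathrm{kl}_i,&e_i\ge0,\\[3mm]\dfrac{e_i^2}{2(1-r_i)^2}\le\dfrac{r_i}{(1-r_i)^2}\,\mathrm{kl}_i,&e_i<0.\end{cases}$$

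Both coefficients are at most $1-\gamma$. So the last sum in (9) has mean at most $(1-\gamma)\mathcal B$.

*The bracket.* For $a<1$, the bound $\psi(z)\le z^2/(1-z)$ gives

$$\frac{1-a}a\psi(\theta_je_j)\le\theta_je_j^2\,\frac{1-a}{1-ab_j}\le\theta_je_j^2.$$

For $a=1$ the term is absent. Define $u_j=e_j(1-e_j)$ if $e_j\le0$, and $u_j=r_je_j/b_j$ otherwise. The identity $b_j(1-e_j)-r_j=e_j(1-b_j)$ shows that the bracket is at least $\theta_ju_j$, and that $b_ju_j\ge r_je_j$.

For $e_j\le0$ we have $b_j(1-e_j)^2\le r_j$, because $(r_j-y)(1+y)^2$ decreases in $y\ge0$. So for either sign of $e_j$, by (4),

$$b_ju_j^2\le\frac{r_j^2e_j^2}{\max(b_j,r_j)}\le2\bar r^2\,\mathrm{kl}_j.$$

Thus $\|u_J\|_2\le\bar r\sqrt{2\mathcal B}$.

*Centring at $p$.* It remains to bound the mean of $\ell(a)=\theta_J(a)u_J-\sum_ir_i\theta_i(a)e_i$. We have

$$\mathbb E[\ell(p)\mid\mathcal F]=\sum_i\theta_i(p)(b_iu_i-r_ie_i)\ge0.$$

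Since $0\le\theta_i'\le(1-\bar r)^{-2}$ and $\sum_ie_i=0$,

$$\sup_{[0,1]}|\ell'|\le(1-\bar r)^{-2}\Big(|u_J|+\frac{\bar r}2\sum_i|e_i|\Big).$$

By Pinsker's inequality, the $L^2$ norm of the right side is at most $\bar r(1-\bar r)^{-2}(\sqrt2+1/\sqrt2)\sqrt{\mathcal B}$. This is at most $4\bar r\sqrt{\mathcal B}$ when $\bar r\le1/4$. For uniform $r$ the sum in $\ell$ vanishes, and for $n=3$ the bound becomes $\frac34\sqrt{2\mathcal B}$. Cauchy–Schwarz completes the first two cases.

*The case $n=2$.* Put $y=2b_J-1$ and $\vartheta=a/(2-a)\in(0,1]$. Then

$$H_J(a,b)-H_J(a,r)=\frac{1+\vartheta}{2\vartheta}\log(1+\vartheta y)+\frac{1-\vartheta}{2\vartheta}\log(1-\vartheta y)=\sum_{l\text{ odd}}\vartheta^l\Big(\frac{y^l}l-\frac{y^{l+1}}{l+1}\Big).$$

Every term has the sign of $y$. The sum is therefore at least $\vartheta u(y)$, where $u(y)=y-y^2/2$ for $y\ge0$ and $u(y)=\log(1+y)$ for $y<0$.

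Given $\mathcal F$, we have $y=\pm v$ with probabilities $(1\pm v)/2$, where $v=|b_1-b_2|$. Consequently

$$2\,\mathbb E[u\mid\mathcal F]=v(1+v)(1-v/2)+(1-v)\log(1-v)\ge v-v=0,$$

$$2\,\mathbb E[u^2\mid\mathcal F]=v^2(1+v)(1-v/2)^2+(1-v)\log^2(1-v)\le2v^2.$$

Pinsker's inequality gives $\|u\|_2\le\sqrt{2\mathcal B}$. As $\vartheta$ is 2-Lipschitz in $a$, centring at $p$ as before gives $\kappa=\sqrt8$. ∎

*Proof of Theorem 1.* We bound $V-V_0$ in three cases.

**Case 1: Assumption 3 holds and $n\ge4K^2$.** Apply Lemma 3 with $r=q$ and $\kappa=4K^2/n\le1$. Define

$$R_j(a)=H_j(a,q)-\bar H(a,q)=-\log(1-aq_j)+\sum_iq_i\log(1-aq_i).\tag{10}$$

On $[0,1]$ we have $|R_J'|\le\frac{16}9\sum_iq_i|q_J-q_i|$. By (5), the second moment of this bound is at most

$$C\,\mathbb E\sum_{i,j}q_iq_j(q_i-q_j)^2\le C\sigma^2/n^2.$$

Together with (8), this gives $\mathbb E[H_J(a,q)-H_J(\pi,q)]\ge-CA\sigma/n$. Also $\|a-p\|_2\le A+C\sigma$. So (7) yields

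$$V-V_0\ge\mathcal I_W+\tfrac13\mathcal I_D-\sqrt{\mathcal I_W\mathcal I_D/2}-\frac{C\sigma}n\sqrt{\mathcal I}.$$

The first three terms are a positive definite quadratic form in $(\sqrt{\mathcal I_W},\sqrt{\mathcal I_D})$. Young's inequality gives $V-V_0\ge c\mathcal I-C\sigma^2/n^2$.

**Case 2: Assumption 3 holds and $n<4K^2$, or $\sigma=0$.** Take $r$ uniform, so that $H_j(\cdot,r)=\bar H(\cdot,r)$. We have $\mathcal B=\mathcal I_D+\mathbb E\,\mathrm{KL}(q\|r)$. Moreover,

$$\mathbb E\,\mathrm{KL}(q\|r)\le C\sigma^2,\qquad\mathbb E[H_J(\pi,q)-\bar H(\pi,r)]=\mathbb E[\bar H(\pi,q)-\bar H(\pi,r)]\le C\sigma^2.$$

The first bound follows from $\mathrm{KL}\le\chi^2$ and (5). For the second, expand $\bar H(\pi,\cdot)$ at $r$ and use (5): the linear term vanishes by symmetry, and the Hessian is diagonal with entries at most $1/(1-\pi)\le K^3$.

Now (7), (8), Lemma 3 and $\mathcal I_W\ge2A^2$ give

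$$V-V_0\ge\frac{\mathcal I_W}{10}+\Big[\Big(\frac95+\frac1{2n}\Big)A^2+\gamma\mathcal B-\kappa A\sqrt{\mathcal B}\Big]-C\sigma\sqrt{\mathcal B}-C\sigma^2.$$

The bracket is uniformly positive definite, because $\kappa^2<4\gamma(\frac95+\frac1{2n})$ in every case:

- for $n=2$, $8<8.2$;
- for $n=3$, $9/8<6/5$;
- for $n\ge4$, $\kappa^2\le1<12/5$.

Hence $V-V_0\ge c\mathcal I-C\sigma^2$, which suffices when $n<4K^2$.

If $\sigma=0$, then $q=r$ and $\pi=p$. All terms involving $\sigma$ are then absent, Assumption 3 is not needed, and the constant is absolute.

**Case 3: (CI) holds.** Given $X$ and $W=w$, the other treatments' grids are independent of $(J,S_w,\tilde Y_w)$. So (CI) implies

$$a_wb_{wj}=\mathbb P(W=w,J=j\mid X,S,\tilde Y).$$

It follows that $\mathbb EH_J(a,b)=\sum_w\mathbb E\Psi(a_w,b_w)$ and $\mathbb E[a_wb_{wj}\mid X,S]=\pi_wq_{wj}$. Convexity of $(1-z)\log(1-z)$ and (7) give $V-V_0\ge\mathcal I$.

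This proves the lower bounds on $\Delta$. Conversely, $\mathcal I=0$ gives $a=\pi$ and $b=q$, so $V=V_0$ by (7).

Finally, every $\varepsilon$-solution has $\Delta\le\varepsilon$. This is immediate for the first kind. For the second, let $\mathbf G_0$ be balanced with $\mathcal L_S=0$. Against $\mathbf G_0$, (1) is maximised over all $[0,1]$-valued discriminators by $\pi_wq_{wj}$. Therefore

$$V(\mathbf G)+\lambda\mathcal L_S(\mathbf G)\le\mathcal L(\mathbf D_H;\mathbf G_0)+\varepsilon\le V_0+\varepsilon.$$

The remaining claims follow from Lemma 1. ∎

### A.2 Proof of Theorem 2

We use the generator of Section 5. Where $s(x)=0$ it is balanced with zero supervised loss, so fix $x$ with $s>0$. Write $h_j,\rho_j,\alpha_j$ for values at $d_{1j}$, and put

$$\hat h=\frac1n\sum_ih_i,\qquad\Gamma=\frac1{2\eta}\Big[\prod_i\Big(1+\frac{\eta h_i}n\Big)-\prod_i\Big(1-\frac{\eta h_i}n\Big)\Big]-\hat h.$$

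Call $S$ *regular* if its $kn$ points lie in distinct cells.

**Lemma 4.** *The generator has $\mathcal L_S=0$ and $b=q$. On a regular grid, the law of $\tilde Y$ given $(W,J)=(w,j)$ has density $1$ relative to its law under $\mathbb Q$ if $w\ne1$. If $w=1$, the density is*

$$\Lambda_j=1+\zeta\alpha_j+\xi\beta_j,\qquad\beta_j=\tau-\delta\,\frac{h_j-\hat h-\Gamma}{\rho_j}.$$

*Here $\zeta$ and $\xi$ are functions of $(S,\tilde Y)$, and under $\mathbb Q$ they are independent uniform signs.*

*Proof.* Under $\mathbb Q$, the values of $f$ at up to $kn$ distinct points are independent and uniform. Since $n+1\le kn$, any $n$ outcomes of treatment 1, together with $\iota$, are independent of $(\zeta,f(0))$. By (3), any $n$ outcomes of the factual treatment therefore have the same law under $\mathbb Q_t$ as under $\mathbb Q$.

In particular, $y_\omega(t)\sim P_{x,t}$ under $\mathbb Q_t$. So, given $T=t$, the generator's seed has law $\mathbb Q_t$ and $y_\omega(t)=Y_f$. This proves $\mathcal L_S=0$. It also proves $b=q$, since the law of $\tilde Y_W$ given $(W,S_W)$ does not depend on $J$.

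On a regular grid, the shares are independent and uniform under $\mathbb Q$, whatever the values of $\iota$ and of the retention pattern. Each $F_{x,t}$ is continuous, so $\tilde Y$ determines $\zeta$ and the shares. Let $\hat f$ be the polynomial of degree less than $kn$ that interpolates the shares, and put $\xi=\chi(\hat f(0))$.

If all shares are retained, then $\chi(f(0))=\xi$. Otherwise $f(0)$ is uniform and independent of $\tilde Y$. Hence

$$\mathbb E_{\mathbb Q}[\chi(f(0))g_\iota(d_{1j})\mid\tilde Y]=\frac\xi3\sum_{\iota=-1}^1g_\iota(d_{1j})\prod_iu_\iota(1,d_{1i})=\xi\beta_j.$$

Taking the conditional expectation of (3) finishes the proof. ∎

*Proof of Theorem 2.* By (7) and Lemma 4, $\Delta=\mathbb E\,\Delta(X,S)$, where

$$\Delta(X,S)=\mathbb E\big[\log(a_W/\pi_W)+H_J(a_W,q_W)-H_J(\pi_W,q_W)\,\big|\,X,S\big].$$

By (3) and Assumption 3, every $a_w$ lies in $[c,1-c]$. So $|\Delta(x,S)|\le C$ on all grids. Irregular grids have probability at most $Cn^2/L$.

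**Expansion on a regular grid.** Write $\pi=\pi_1$, $q=q_1$ and $\bar\rho=\bar\rho_1$. Let $\bar\alpha,\bar\beta$ and $\mathrm{Cov}_q$ denote means and covariances over $j\sim q$. With $z=\zeta\bar\alpha+\xi\bar\beta\in[-\frac12,\frac12]$, Bayes' rule gives

$$a_1=\frac{\pi(1+z)}{1+\pi z},\qquad a_w=\frac{\pi_w}{1+\pi z}\quad(w\ne1).$$

Split $H_J=\bar H+R_J$ as in (10). The logarithm and $\bar H$ contribute

$$\sum_w\mathbb E[\Phi_w(a_w)-\Phi_w(\pi_w)\mid X,S],\qquad\Phi_w(a)=a\log a+\Psi(a,q_w).$$

The linear terms have mean zero, and $\Phi_w''\le C$ on $[c,1-c]$. So this contribution is at most $C\,\mathbb E_{\mathbb Q}z^2=C(\bar\alpha^2+\bar\beta^2)$.

When $W\ne1$, $J$ is independent of $\tilde Y$, and $R_J$ contributes zero. The event $W=1$ contributes $\pi\,\mathbb E_{\mathbb Q}\mathrm{Cov}_q(\Lambda,\phi)$, where

$$\phi_j=\log\frac{1-\pi q_j}{1-a_1q_j}=\pi(1-\pi)v_jz+O(z^2),\qquad v_j=\frac{q_j}{1-\pi q_j}\le\frac Cn.$$

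Altogether,

$$\Delta(x,S)\le C(\bar\alpha^2+\bar\beta^2)+\pi^2(1-\pi)\big[\bar\alpha\,\mathrm{Cov}_q(\alpha,v)+\bar\beta\,\mathrm{Cov}_q(\beta,v)\big].\tag{11}$$

**The terms in $\alpha$.** We have $\bar\alpha=\tau\big(1+\sum_jo(d_{1j})/(\sqrt n\,\bar\rho)\big)$, so $\mathbb E_\nu\bar\alpha^2\le C\tau^2$. Also $|\mathrm{Cov}_q(\alpha,v)|\le C\tau/\sqrt n$. These terms therefore contribute at most $C\tau^2$ in expectation.

**The terms in $\beta$.** Since $q_j/\rho_j=1/(n\bar\rho)$,

$$\bar\beta=\tau+\frac{\delta\Gamma}{\bar\rho},\qquad\mathrm{Cov}_q(\beta,v)=-\frac{\delta B}{\bar\rho}+O(\delta|\Gamma|),$$

where

$$B=\frac1n\sum_j(h_j-\hat h)v_j=\frac1{2n^3\bar\rho}\sum_{i,j}\frac{(h_i-h_j)(\rho_i-\rho_j)}{(1-\pi q_i)(1-\pi q_j)}.$$

Every numerator is nonnegative, and for $i\ne j$ its $\nu$-mean is $2s$. Thus

$$\mathbb E_\nu B\ge\frac{cs}n,\qquad0\le B\le\frac C{n^2}\sum_i|\rho_i-1|.$$

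Expanding the products gives $\Gamma=\sum_I\eta^{|I|-1}n^{-|I|}\prod_{i\in I}h_i$, summed over sets $I$ of odd size at least 3. The $h_i$ are independent, centred and bounded by 1. The terms remain orthogonal given any single $d_{1i}$, because the sets $I\setminus\{i\}$ are distinct. With $\mu=\eta^2n^{-3/2}$, we obtain

$$\mathbb E_\nu[\Gamma^2\mid d_{1i}]\le\eta^4\sum_{l\ge3}\frac{n^{-l}}{l!}\le\mu^2,\qquad\text{and hence}\qquad\mathbb E_\nu[B|\Gamma|]\le\frac{C\mu s}n.$$

**Choice of constants.** Average (11) over the grid, whose density lies in $[1/K,K]$, and use $2\tau\delta\mu\le\tau^2+\delta^2\mu^2$. There are constants $c_0,C_0$, independent of $c_1$ and $c_2$, such that

$$\mathbb E[\Delta(x,S)\mid X=x]\le-c_0\frac{\tau\delta s}n+C_0\Big(\tau^2+\delta^2\mu^2+\frac{\delta^2\mu s}n+\frac{n^2}L\Big).$$

Choose $c_1=\min\{1,c_0/(2C_0)\}$ and $c_2=\min\{1,c_0c_1/(8C_0)\}$. Since $\mu\le c_2s/n$, the right side is at most

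$$-\frac{c_0c_1}4\,\frac{\delta^2s^2}{n^2}+\frac{C_0n^2}L.$$

Integrating over $x$ and taking $L$ large gives $\Delta\le-c\sigma_n^2/n^2$.

**The errors.** Under $\mathbb Q$, a single outcome of treatment 2 determines $\zeta$ and, jointly with $\iota$, is independent of $f(0)$. By (3), for every $t'=(2,d')$, the law $Q_{x,(1,d),t'}$ has density $1+\zeta\alpha(d)$ relative to $P_{x,t'}$. Their distance is $|\alpha(d)|/2$. Finally,

$$\int\alpha\rho\,d\nu_1=\tau,\qquad\int\alpha^2\rho\,d\nu_1=\tau^2\Big(1+n\int\frac{d\nu_1}\rho\Big)\ge n\tau^2.$$

So $\mathcal E_{\rm tr}^2\ge c\,\mathbb E\tau(X)^2$ and $\mathcal E_{\rm dos}^2\ge cn\,\mathbb E\tau(X)^2$. By definition, $\mathbb E\tau(X)^2$ is a constant multiple of $\sigma_n^2/n^2$. ∎

### A.3 Proof of Theorem 3

**Data and generator.** There are no features, all potential outcomes are uniform on $[0,1]$, and $\rho_2\equiv1$. Split the dosages of treatment 1 into intervals $I_1,I_2$, with lengths $l_1,l_2$ chosen below. Require $p_1\rho_1/p_2$ to equal $90$ on $I_1$ and $10$ on $I_2$. This determines $p_1/p_2=90l_1+10l_2$ and $\rho_1$.

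The generator outputs constant curves $U_1,U_2$, with the factual treatment's curve equal to $Y_f$. Thus $\mathcal L_S=0$. Let $\zeta=1$ if $U_2\ge1/2$ and $\zeta=-1$ otherwise. For a parameter $s\in[0,1]$, the other curve is drawn independently of $Y_f$ as follows.

- If $W=2$, then $U_1$ is uniform.
- If $W=1$ and $D\in I_1$, then $U_2$ has density $1+s\zeta/90$.
- If $W=1$ and $D\in I_2$, then $U_2$ has density $1-\zeta/10$.

In the last case the generated mean is $0.475$ rather than $0.5$, so $\mathcal E_{\rm dos}>0$.

**Optimal discriminators.** We have $b=q$. The odds $a_1/a_2$ depend on where treatment 1's two dosages lie:

- $90+s\zeta$ if both lie in $I_1$;
- $10-\zeta$ if both lie in $I_2$;
- $50-(1-s)\zeta/2$ if there is one in each.

Extend the discriminators to all outcome arrays as follows. Always use $b=q$, and let $a$ depend on the outcomes only through a sign. If treatment 2's two outcomes lie on the same side of $1/2$, use that side. Otherwise use a sign $\zeta^*$ that maximises the generator's expected loss on samples with $W=2$.

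For any generator, the sign used is independent of treatment 1's non-factual dosages. On a sample with $W=2$, a deviation can only replace the sign determined by $Y_f$ with $\zeta^*$, so it cannot lower the loss. It remains to make the generator indifferent between the two signs when $W=1$.

**Indifference.** Suppose $W=1$, and let $q'$ be the weight of treatment 1's non-factual dosage. Up to a term independent of $a=a_1$, the loss is

$$\log a+\log(1-aq')+2\log(1+a).$$

Its derivative is $1/a+2/(1+a)-q'/(1-aq')$. This is positive when $q'\le1/2$. It is negative when $q'=0.9$ and $a\ge0.98$, and $a\ge0.98$ holds whenever there is one dosage in each interval.

Let $M_{ij}(s)$ be the loss at $\zeta=1$ minus the loss at $\zeta=-1$, when the factual dosage lies in $I_i$ and the other lies in $I_j$. The matrix $M(s)$ is continuous in $s$ and does not depend on $l_1,l_2$. By the signs of the derivative:

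- $M_{11}>0$ for $s>0$, and $M_{11}(0)=0$;
- $M_{22}<0$;
- $M_{12}<0<M_{21}$ for $s<1$, and both vanish at $s=1$.

Thus $\det M(0)>0>\det M(1)$, so $M(s)$ is singular for some $s\in(0,1)$. Its first row has entries of opposite signs, so it has a positive null vector $(l_1,l_2)$ with $l_1+l_2=1$.

With these lengths, the expected loss difference $\sum_jM_{ij}l_j$ is zero for both $i$. No deviation lowers the adversarial loss, and $\mathcal L_S$ is already zero. The generator is therefore an equilibrium. ∎
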